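# Density Criteria for Gabor Expansions with Free Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many delay-Doppler shifts per unit volume a linear time-varying system needs to turn a fixed probing signal on $\mathbb R^d$ into an arbitrary prescribed output, exactly and with weights controlled by the norm of the output. If the shifts are fixed in advance, Beurling density at least $1$ is necessary. We let them depend on the output. For Schwartz probing signals we show that density at least $1/(d+1)$ is necessary, and that for a residual set of such signals every larger density is sufficient. For every nonzero probing signal that is analytic and exponentially decaying in a strip, every density above $2/(d+1)$ is sufficient. For the gaussian, the critical density is $1$ if $d=1$, $1/2$ if $d=2$, and $1/(d+1)$ if $d\ge3$.

## I. Introduction

A linear time-varying (LTV) system with discrete spreading function responds to a probing signal $x$ on $\mathbb R^d$ with
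$$\mathcal H_\mu x=\sum_{\lambda\in\Lambda}\alpha_\lambda W(\lambda)x,\qquad \mu=\sum_{\lambda\in\Lambda}\alpha_\lambda\delta_\lambda, \tag{1}$$
where $W(\lambda)$ is the time-frequency shift by $\lambda\in\mathbb R^{2d}$. For fixed $\Lambda$, the map $\alpha\mapsto\mathcal H_\mu x$ is linear, and its density theory has two halves. It can be a stable embedding of $\ell^2$ into $L^2$ only at densities up to $1$, and it can be onto only at densities from $1$ upward [2], [3]. For the gaussian in $d=1$ and separated $\Lambda$, the strict inequalities are necessary and sufficient [4], [5].

In a physical channel the support $\Lambda$ is not fixed. Vlačić, Aubel, and Bölcskei [1] developed the first half of the density theory for the resulting nonlinear map $\mu\mapsto\mathcal H_\mu x$. They showed for $d=1$ that the gaussian stably identifies every uniformly separated class of systems of density less than $1/2$, and that this condition is necessary for regular classes. The present paper develops the second half, in every dimension: at what density does a class of systems produce *every* output?

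### A. Fundamental limits on synthesis

In the language of time-frequency analysis, we ask for stable Gabor expansions whose nodes may depend on the signal. With fixed nodes, density $1+\varepsilon$ is achievable for every nonzero window [6], [7], and density below $1$ is not. Sparser systems can be complete [8], but they do not give stable expansions.

A free node carries $2d+2$ real parameters, while signals have two real degrees of freedom per unit volume. This suggests the critical density $1/(d+1)$. We prove that no Schwartz probing signal does better, and that a generic one attains this value. On the line, therefore, a generic window expands every finite-energy signal with just over half the number of atoms that any frame requires. For $d\ge2$, every analytic, exponentially decaying window goes below density $1$.

The parameter count is not always correct. A node of small weight contributes little when it is moved, so position parameters may be unusable where the output is small or degenerate. We show that the gaussian misses the count for $d=1,2$ and attains it for $d\ge3$. For fixed nodes on the line, the gaussian is exceptionally good [9]. For free nodes, no analytic, exponentially decaying window on the line is worse.

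### B. Method and related work

Our expansions are perturbations of a periodic system that annihilates the probing signal. Its weights can be made large at no cost to the output, and small displacements of its nodes then act as linear parameters. Letting the size of the weights follow a slowly varying envelope of the output gives the norm bound. The main task is to construct such null systems with a surjective linearization and few nodes.

The finite-dimensional analogue of our problem is the maximal rank problem for forms and tensors [10]–[14], and several ideas come from that area.

- The doubling argument behind the bound $2/(d+1)$ is that of Blekherman and Teitler [10].
- The gaussian constants $1$ and $1/2$ correspond to the maximal ranks of binary and ternary forms [11]. Our proof of their necessity adapts the rank bounds of [12], [13] to entire functions.
- The stationarity argument in Lemma 2 goes back to Ådlandsvik [15] and to Taveira Blomenhofer and Casarotti [16].
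- The proof of the polynomial Lemma 3 uses the Horace method [17] and monomial degenerations [18], [19].

Dimension counts for generic windows in the Zak domain are used for linear frames in [20].

*Notation.* Put $n=2d$, and identify $z=(\tau,\nu)\in\mathbb R^n$ with $\tau+i\nu\in\mathbb C^d$. We use the symmetric shifts
$$(W(z)x)(t)=e^{-\pi i\tau\cdot\nu}e^{2\pi i\nu\cdot t}x(t-\tau),$$
which differ from those of [1] by unimodular factors. They satisfy $W(z)W(z')=e^{\pi i[z,z']}W(z+z')$, where $[z,z']=\nu\cdot\tau'-\tau\cdot\nu'$. The gaussian is $\varphi(t)=2^{d/4}e^{-\pi|t|^2}$, and $\mathcal S$ is the Schwartz space.

For $p\in[1,\infty]$, the modulation space $M^p$ is normed by $\|y\|_{M^p}=\|\langle y,W(\cdot)\varphi\rangle\|_{L^p}$, so that $M^2=L^2$. We write $\mathscr M^p_s$ for the measures $\mu$ in (1) whose support points are at least $s>0$ apart and for which $\|\mu\|_p:=\|\alpha\|_{\ell^p}<\infty$.

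We use the following standard facts [21]. For $f,g\in\mathcal S$, the map $z\mapsto W(z)f$ is smooth into $\mathcal S$, and $\langle W(z)f,W(z')g\rangle$ decays faster than any power of $|z-z'|$, with constants controlled by seminorms of $f$ and $g$. On a separated set, synthesis $\ell^p\to M^p$ and analysis $M^p\to\ell^p$ with a Schwartz window are bounded. Series such as (1) converge in $\mathcal S'$.

## II. Contributions

### A. Stable completeness

We measure density uniformly over a class, as in [1].

**Definition 1** (Upper Beurling class density). For $\mathscr H\subset\mathscr M_s^p$, let
$$\mathcal D^+(\mathscr H)=\limsup_{R\to\infty}\ \sup_{\mu\in\mathscr H}\ \sup_{z\in\mathbb R^n}\frac{\#\big(\operatorname{supp}\mu\cap(z+[0,R]^n)\big)}{R^n}.$$

**Definition 2** (Stable completeness). A class $\mathscr H\subset\mathscr M_s^p$ is *stably complete* for $x\in\mathcal S$ if there is a $C$ such that every $y\in M^p$ can be written as
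$$y=\mathcal H_\mu x,\qquad \mu\in\mathscr H,\qquad \|\mu\|_p\le C\|y\|_{M^p}.$$
The *critical density* $D_p(x)$ is the infimum of $\mathcal D^+(\mathscr H)$ over all $s>0$ and all stably complete classes $\mathscr H\subset\mathscr M_s^p$.

The reverse inequality $\|y\|_{M^p}\le C'\|\mu\|_p$ holds automatically.

### B. Necessary and sufficient conditions

All statements hold for every $d\ge1$ and every $p\in[1,\infty]$.

**Theorem 1** (A necessary condition). *Every $x\in\mathcal S$ satisfies $D_p(x)\ge\frac1{d+1}$.*

**Theorem 2** (Generic probing signals). *There is a dense $G_\delta$ set $\mathcal G\subset\mathcal S$, independent of $p$, such that $D_p(x)=\frac1{d+1}$ for all $x\in\mathcal G$.*

Let $\mathcal A\subset\mathcal S$ consist of the signals that, for some $a>0$, extend holomorphically to $|\operatorname{Im}t|<a$ and satisfy $|x(t)|\le Ce^{-a|t|}$ there. Examples are Hermite functions and products of hyperbolic secants.

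**Theorem 3** (Analytic probing signals). *Every nonzero $x\in\mathcal A$ satisfies $D_p(x)\le\frac2{d+1}$.*

**Theorem 4** (The gaussian). *We have*
$$D_p(\varphi)=\gamma_d:=\max\Big\{2^{1-d},\frac1{d+1}\Big\}.$$

In particular, Theorem 3 is sharp for $d=1$. We do not determine $D_p(x)$ for every $x$. The separation $s$ and the constant $C$ depend on how close the density is to the critical one, and we do not estimate them.

### C. The form of the expansions, and consequences for identification

The proofs show that very little freedom in the nodes is needed.

**Corollary 1.** *Let $\theta_0=\frac1{d+1}$ if $x\in\mathcal G$, let $\theta_0=\frac2{d+1}$ if $x\in\mathcal A\setminus\{0\}$, or let $\theta_0=\gamma_d$ if $x=\varphi$. Let $\theta>\theta_0$.*

*(i) There is a periodic set $\Lambda_0$ of density less than $\theta$ such that, for every $\rho>0$, some stably complete class uses only nodes obtained by moving each point of $\Lambda_0$ by less than $\rho$.*

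*(ii) There are measures $\mu_1\ne\mu_2$ with summable weights and $\mathcal H_{\mu_1}x=\mathcal H_{\mu_2}x$. Their supports are disjoint, have separated union, and each have upper Beurling density less than $\theta/2$.*

By (ii), even uniqueness in the identification problem fails above density $1/(d+1)$ for every $x\in\mathcal A$. For these signals, the threshold $1/2$ of [1] is thus confined to $d=1$.

## III. The Zak Transform and Regular Null Cells

For $\zeta=(t,\omega)$, let $Zf(\zeta)=\sum_{k\in\mathbb Z^d}f(t-k)e^{2\pi ik\cdot\omega}$. The Zak transform $Z$ is unitary from $L^2(\mathbb R^d)$ to $L^2([0,1]^n)$, and it is a topological isomorphism from $\mathcal S$ onto the smooth quasi-periodic functions [21, Ch. 8]. Moreover,
$$Z(W(z)f)(\zeta)=e^{-\pi i\tau\cdot\nu+2\pi i\nu\cdot t}\,Zf(\zeta-z). \tag{2}$$

Fix an even integer $N$, and put $L=N\mathbb Z^n$, $L^\circ=N^{-1}\mathbb Z^n$, and $M=N^n$. Define
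$$Z_Nf(\zeta)=\big(Zf(\zeta+a)\big)_{a\in L^\circ\cap[0,1)^n}\in\mathbb C^M,\qquad \iota f(\zeta)=\big(Z_Nf(\zeta),\overline{Z_Nf(-\zeta)}\big)\in\mathbb C^{2M}.$$
The map $\iota$ is real-linear. For $l\in L$ we have $\iota(W(l)f)(\zeta)=e^{2\pi i[l,\zeta]}\iota f(\zeta)$. Expanding the periodic function $Zf\,\overline{Zg}$ in a Fourier series gives
$$\sum_{l\in L}\langle f,W(l)g\rangle e^{2\pi i[l,\zeta]}=\frac1M\langle Z_Nf(\zeta),Z_Ng(\zeta)\rangle, \tag{3}$$
and hence
$$\sum_{l\in L}\operatorname{Re}\langle f,W(l)g\rangle\, e^{2\pi i[l,\zeta]}=\frac1{2M}\langle\iota f(\zeta),\iota g(\zeta)\rangle. \tag{4}$$

We say that $f_1,\dots,f_K\in\mathcal S$ *span at $\zeta$* if the vectors $\iota f_k(\zeta)$ span $\mathbb C^{2M}$. This condition is $\mathbb Z^n$-periodic in $\zeta$, so spanning at every $\zeta$ is an open condition on the $f_k$. If $2\zeta\in L^\circ$, then $Z_Nf(-\zeta)$ is a fixed unitary image of $Z_Nf(\zeta)$. In that case, spanning at $\zeta$ means that the $Z_Nf_k(\zeta)$ span $\mathbb C^M$ over $\mathbb R$.

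The following lemma is proved in the appendix.

**Lemma 1.** *If $f_1,\dots,f_K\in\mathcal S$ span at every $\zeta$, there are $\tilde f_1,\dots,\tilde f_K\in\mathcal S$ such that*
$$y=\sum_{l\in L}\sum_{k=1}^K\operatorname{Re}\langle y,W(l)\tilde f_k\rangle\,W(l)f_k\qquad\text{for all }y\in M^\infty.$$

For $b=(c_j,z_j)_{j\le r}\in(\mathbb C\times\mathbb R^n)^r=\mathbb R^K$, where $K=(n+2)r$, write
$$\psi(b)=\sum_{j=1}^rc_jW(z_j)x.$$

**Definition 3.** We call $b$ a *regular null cell* for $x$, of *density* $r/M$, if

1. the $z_j$ are distinct modulo $L$, and not all $c_j$ vanish;
2. $Z_N\psi(b)(0)=0$;
3. the $K$ real partial derivatives $\partial_k\psi(b)$ span at every $\zeta$.

By (3), the second condition implies $\sum_{l\in L}W(l)\psi(b)=0$.

**Proposition 1.** *If $x\in\mathcal S$ has a regular null cell of density less than $\theta$, then $D_p(x)<\theta$, and both conclusions of Corollary 1 hold.*

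*Proof.* Let $b$ be the cell, let $f_k=\partial_k\psi(b)$, and let $\tilde f_k$ be given by Lemma 1. Put $(\mathcal Cy)_l=(\operatorname{Re}\langle y,W(l)\tilde f_k\rangle)_k\in\mathbb R^K$. For $A\ge1$, let $w(l)=(1+A^{-2}|l|)^{n+1}$, which is submultiplicative. Suppose that $\omega$ is a bounded positive sequence on $L$ with
$$|(\mathcal Cy)_l|\le\omega_l,\qquad \omega_{l'}\le w(l-l')\,\omega_l. \tag{5}$$
We claim that, for $A$ large independently of $y$ and $\omega$, there are $u_l\in\mathbb R^K$ with $|u_l|\le2$ and
$$y=\sum_{l\in L}A\omega_l\,W(l)\,\psi(b+u_l/A). \tag{6}$$

Write $A\psi(b+u/A)=A\psi(b)+\sum_ku_kf_k+R_A(u)$. Then $R_A(0)=0$, and on $|u|\le2$ the map $R_A$ is Lipschitz with constant $O(1/A)$ in every Schwartz seminorm. Put $e=A\sum_l\omega_lW(l)\psi(b)$. By Lemma 1, equation (6) follows from
$$u_l=\frac1{\omega_l}\Big(\mathcal C\Big[y-e-\sum_{l'}\omega_{l'}W(l')R_A(u_{l'})\Big]\Big)_l. \tag{7}$$

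We estimate the three terms on the right. The first has norm at most $1$. For the second, (5) gives
$$|\omega_{l'}-\omega_l|\le(w(l-l')-1)\,\omega_l\le CA^{-2}(1+|l-l'|)^{n+1}\omega_l.$$
Since $\sum_{l'}W(l')\psi(b)=0$, we obtain
$$|(\mathcal Ce)_l|\le A\sum_{l',k}|\omega_{l'}-\omega_l|\,|\langle W(l')\psi(b),W(l)\tilde f_k\rangle|\le\frac CA\,\omega_l.$$
By (5) and rapid decay, the third term is Lipschitz in $u\in\ell^\infty$ with constant $C/A$, and it vanishes at $u=0$. For large $A$, the right side of (7) is therefore a contraction of the ball of radius $2$ in $\ell^\infty(L;\mathbb R^K)$. This proves the claim.

The right side of (6) is $\mathcal H_\mu x$ for a measure whose nodes arise from $\Lambda_0=L+\{z_1,\dots,z_r\}$ by displacements of at most $2/A$. For large $A$, these measures form a uniformly separated class of density at most $r/M$, and $\|\mu\|_p\le C_A\|\omega\|_p$.

For $y\in M^p\setminus\{0\}$, take $\omega_l=\sup_{l'}|(\mathcal Cy)_{l'}|/w(l-l')$. Then (5) holds, and
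$$\|\omega\|_p\le\|1/w\|_1\|\mathcal Cy\|_p\le C_A\|y\|_{M^p}.$$
For $y=0$, take $\mu=0$. This proves $D_p(x)\le r/M$ and (i).

For (ii), apply (6) with $y=0$ and $\omega=1/w$. For large $A$ this gives a measure $\mu\ne0$ with summable weights and $\mathcal H_\mu x=0$. Write $\mu=\mu_1-\mu_2$, splitting the cells according to the parity of the first coordinate of $l/N$. ∎

We will repeatedly use a consequence of the inverse function theorem.

**(P)** *If a $C^1$ map between finite-dimensional spaces vanishes at a point and has surjective derivative there, then every sufficiently $C^1$-close map has a nearby zero with surjective derivative.*

## IV. Proof of Theorem 1

Let $\mathscr H$ be stably complete, and fix $\theta>\mathcal D^+(\mathscr H)$ and $\beta>1$. Choose $g\in C_c^\infty((0,\beta)^d)$ with $\sum_{k\in\mathbb Z^d}|g(t-k)|^2=1$. Then the signals $W(v)g$, $v\in\beta\mathbb Z^d\times\mathbb Z^d$, are orthonormal. Let $V$ be the set of these $v$ in $[0,R]^n$, and put $J=\#V\sim\beta^{-d}R^n$. Fix $\eta\in(0,1)$. The constants below do not depend on $R$ or $\eta$.

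For $a$ in the unit polydisc of $\mathbb C^V$, the signal $y=\sum_va_vW(v)g$ has $\|y\|_{M^p}\le CJ^{1/p}$. Hence there is a $\mu\in\mathscr H$ with $\|\mu\|_p\le CJ^{1/p}$ and
$$a_v=\sum_\lambda\alpha_\lambda\langle W(\lambda)x,W(v)g\rangle,\qquad v\in V.$$
By rapid decay, the nodes outside $Q=[-\sqrt R,R+\sqrt R]^n$ contribute $o(1)$ to the $\ell^1$-norm of this vector, uniformly in $a$. For large $R$, the cube $Q$ contains at most $m=\lfloor\theta(R+2\sqrt R)^n\rfloor$ nodes. We add nodes of weight zero to make their number exactly $m$. By Hölder's inequality, their weights have $\ell^1$-norm at most $CJ$.

Write $\alpha_\lambda W(\lambda)=\alpha'_\lambda W(j_\lambda)W(u_\lambda)$, where $j_\lambda\in\mathbb Z^n$, $u_\lambda\in[0,1)^n$, and $|\alpha_\lambda'|=|\alpha_\lambda|$. Round $u_\lambda$ and $\alpha'_\lambda$ to grids of mesh $\eta$. This changes the vector $a$ by at most $C\eta J$ in $\ell^1$.

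Since $m\asymp J$, there are at most $C^J$ choices for the multiset of the $j_\lambda$. There are at most $(C/\eta)^{nm}$ choices for the rounded $u_\lambda$ and, by the $\ell^1$-bound, at most $(C/\eta)^{2m}$ for the rounded weights. An $\ell^1$-ball of radius $C\eta J$ in $\mathbb C^J$ has volume at most $(C'\eta)^{2J}$. Comparing volumes gives, for large $R$,
$$\pi^J\le C^J\eta^{2J-(n+2)m}.$$
Taking $J$-th roots and letting $R\to\infty$ yields $1\le C\eta^{2-(n+2)\theta\beta^d}$. As $\eta$ is arbitrary, $(n+2)\theta\beta^d\ge2$. Letting $\beta\to1$ gives $\theta\ge1/(d+1)$. ∎

## V. Proof of Theorem 2

For $\theta>1/(d+1)$, let $\mathcal G_\theta$ be the set of $x\in\mathcal S$ that have a regular null cell of density less than $\theta$, for some $N$. We show that $\mathcal G_\theta$ is open and dense. The theorem then follows from Proposition 1 and Theorem 1, with $\mathcal G$ the intersection over rational $\theta$.

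At a regular null cell, the map $b\mapsto Z_N\psi(b)(0)$ has surjective derivative. Openness thus follows from (P) and the openness of the spanning condition.

To prove density, fix $x_0\in\mathcal S$ and $k\in\mathbb N$. It suffices to find $x\in\mathcal G_\theta$ with $Z(x-x_0)$ arbitrarily small in $C^k([0,1]^n)$. For large $N$ we can choose $r<\theta M$ that exceeds the dimension of the polynomials of degree at most $k$ on $\mathbb R^n$ and satisfies
$$2(n+2)(r-4)>4M+n,\qquad 2(n+1)(r-4)>2M+n. \tag{8}$$

*Step 1: a null cell.* Take generic points $w_1,\dots,w_r\in\mathbb R^n$. Their differences $w_i-w_j$, $i\ne j$, are distinct, and there are weights $c_j\ne0$ with $\sum_jc_jP(w_j)=0$ for all polynomials $P$ of degree at most $k$. Put $z_j=\eta w_j$. For small $\eta$, the differences $z_i-z_j$, $i\ne j$, are distinct and nonzero modulo $L^\circ$. By Taylor's formula,
$$Z_N\Big(\sum_jc_jW(z_j)x_0\Big)(0)=O(\eta^{k+1}).$$

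By (2), the entry of this vector with index $a$ is a combination of the values $Zx_0(a-z_j)$. We cancel it by adding to $Zx_0$ a smooth bump at $a-z_1$, extended quasi-periodically. The bump has height $O(\eta^{k+1})$ and radius a small multiple of $\eta$, so that it misses all the other points. Its $C^k$-norm is $O(\eta)$. Thus $x_0$ is within $O(\eta)$ of the closed subspace
$$\mathcal S_0=\Big\{x\in\mathcal S:\ Z_N\Big(\sum_jc_jW(z_j)x\Big)(0)=0\Big\}.$$
Fix a small $\eta$. It remains to show that, for a dense set of $x\in\mathcal S_0$, the signals
$$W(z_j)x,\qquad iW(z_j)x,\qquad c_j\,\partial_qW(z_j)x\qquad(j\le r,\ q\le n) \tag{9}$$
span at every $\zeta$. By (2), prescribing the Zak transforms at $\zeta+a$ of $W(z_j)x$ and of its $n$ derivatives in $z_j$ amounts to prescribing the value and gradient of $Zx$ at $\zeta+a-z_j$.

*Step 2: the case $2\zeta\in L^\circ$.* There are finitely many such $\zeta$ modulo $\mathbb Z^n$. For $j\ge2$, the values and gradients of $Zx$ at the points $\zeta+a-z_j$ can be prescribed freely within $\mathcal S_0$, because the values at $a-z_1$ can restore the constraint. By (8), $(d+1)(r-1)\ge M$. Arranging the derivative vectors in pairs $v,iv$, we find an $x\in\mathcal S_0$ for which (9) spans at $\zeta$. Failure is the vanishing of a polynomial in finitely many real-linear functionals of $x$. It therefore occurs on a closed nowhere dense subset of $\mathcal S_0$.

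*Step 3: the case $2\zeta\notin L^\circ$.* Each of the congruences $2\zeta\equiv z_j-z_i$ and $\zeta\equiv z_j-z_i$ modulo $L^\circ$ holds for at most one pair $(i,j)$. Discard the at most four indices involved. For the remaining $j$, the points $\pm\zeta-z_j$ are distinct modulo $L^\circ$ from each other and from all $-z_i$. The corresponding values and gradients of $Zx$ are thus free within $\mathcal S_0$.

Failure to span at $\zeta$ means that there is a pair $(v,v')\ne0$ with
$$v\cdot Z_Nf(\zeta)+v'\cdot\overline{Z_Nf(-\zeta)}=0\qquad\text{for all }f\text{ in (9)}. \tag{10}$$
If $v$ and $v'$ are both nonzero, (10) imposes at least $2(n+2)(r-4)$ independent real conditions on $x\in\mathcal S_0$, and the triples $(\zeta,v,v')$ form a manifold of dimension $4M+n$. If one of them is zero, there are at least $2(n+1)(r-4)$ conditions, and the dimension is $2M+n$. By (8), in each case the conditions outnumber the parameters.

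Near a given triple, choose a finite-dimensional subspace $G\subset\mathcal S_0$ on which these conditions remain independent. For any $x\in\mathcal S_0$, the solutions in $x+G$ lie in a smooth family of affine subspaces whose codimension exceeds the number of parameters. Their union has measure zero. Hence the $x$ that satisfy (10) for some triple in a small compact neighborhood form a closed nowhere dense subset of $\mathcal S_0$. Countably many such neighborhoods cover the parameter manifolds, and Baire's theorem in $\mathcal S_0$ completes the proof. ∎

## VI. Proof of Theorem 3

The key step is that generic shifts of a finite-dimensional space of analytic signals span with almost no waste. Let $X=\mathbb R^n\times\{c\in\mathbb C:|c|=1\}$.

**Lemma 2.** *Let $f_1,\dots,f_e\in\mathcal A$ be linearly independent over $\mathbb R$. If $N$ is sufficiently large and $m\ge2M/e+2e+n$, then for almost every $(z_j,c_j)_{j\le m}\in X^m$ the signals $c_jW(z_j)f_i$, $j\le m$, $i\le e$, span at every $\zeta$.*

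*Proof.* First fix $\zeta$. For $t=(z,c)\in X$, let $T(t)\subset\mathbb C^M\oplus\mathbb C^M$ be the complex span of the vectors $\iota(cW(z)f_i)(\zeta)$. These vectors are real-analytic in $(\zeta,t)$, because $f_i\in\mathcal A$.

Apply (3) and (4) to pairs of the signals $cW(z)f_i$. As $N\to\infty$, the sum of the terms with $l\ne0$ tends to zero, uniformly in $\zeta$ and $t$. For large $N$, therefore, $\dim T(t)=e$, and the projection of $T(t)$ to either summand has dimension $e'=\dim\operatorname{span}_{\mathbb C}\{f_i\}\le e$.

Put $U(t_1,\dots,t_k)=T(t_1)+\dots+T(t_k)$. By analyticity, $\dim\big(T(t_0)\cap U(t_1,\dots,t_k)\big)$ equals a constant $a_k$ almost everywhere. The sequence $a_k$ is nondecreasing and at most $e$. It is positive at $k_0=\lfloor2M/e\rfloor$, since otherwise $k_0+1$ of the spaces would be independent. Hence $a_k=a_{k+1}>0$ for some $k\le k_0+e$. For this $k$, almost everywhere,
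$$T(t_0)\cap U(t_1,\dots,t_k)=T(t_0)\cap U(t_1,\dots,t_{k+1})=T(t_0)\cap U(t_2,\dots,t_{k+1}).$$
After $k$ such exchanges, the left side equals $T(t_0)\cap U(t_{k+1},\dots,t_{2k})$. By Fubini's theorem, the subspace
$$Y=\{v:\ v\in U(t_1,\dots,t_k)\text{ for almost every }(t_1,\dots,t_k)\}$$
is nonzero.

By (2), the operators $c'W(a)$, with $a\in L^\circ$ and $|c'|=1$, act on the fiber $\mathbb C^M\oplus\mathbb C^M$ at $\zeta$. They permute the spaces $T(t)$ through measure-preserving maps of $X$, so they preserve $Y$. The scalar $c'$ acts as $c'\oplus\overline{c'}$, which separates the summands. On each summand the action is irreducible: the shifts $a\in\mathbb Z^n$ act diagonally and distinguish the coordinates, while $L^\circ$ permutes the coordinate lines transitively. Thus $Y$ contains one of the summands, and in particular $ke'\ge M$.

Apply the same argument to the projections of the $T(t)$ to the other summand. It shows that $\lfloor M/e'\rfloor+e'\le k+e$ generic projections span that summand. Consequently, *for every fixed $\zeta$, almost every tuple of length at least $k_0+2e$ spans at $\zeta$.*

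It remains to exchange the quantifiers. The pairs $(\zeta,\mathbf t)\in\mathbb R^n\times X^m$ for which spanning fails form a real-analytic set, hence a countable union of smooth submanifolds. Suppose that its projection to $X^m$ has positive measure. By Sard's theorem, there is a smooth function $\zeta(\mathbf t)$ on an open subset of $X^m$ such that $\mathbf t$ fails at $\zeta(\mathbf t)$.

Shrink this open set so that $d\zeta$ has constant rank, which is at most $n$. On a level set $\zeta(\mathbf t)=\zeta_0$, we can then solve locally for at most $n$ coordinates in terms of the others. These coordinates belong to at most $n$ of the $m$ factors. Hence an open set of $(m-n)$-tuples fails at the single point $\zeta_0$, a contradiction. ∎

*Proof of Theorem 3.* The $n+2$ signals $x$, $ix$, and $\partial_qW(0)x$ lie in $\mathcal A$. They are independent over $\mathbb R$. Indeed, a relation would give $W(tu)x=e^{\kappa t}x$ for some $u\ne0$ and all real $t$, which contradicts the decay of $\langle W(tu)x,x\rangle$ as $t\to\pm\infty$. The operator $cW(z)$ maps their real span onto the real span of the partial derivatives of $(c,z)\mapsto cW(z)x$.

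By Lemma 2, for large $N$ there is a $b=(c_j,z_j)_{j\le m}$, with $m=M/(d+1)+O(1)$, such that the derivatives of $\psi$ at $b$ span at every $\zeta$, even after any one node is deleted. We may take the $z_j$ distinct modulo $L$.

Near $b$, the solutions $b'=(c_j',z_j')_{j\le m}$ of $Z_N\psi(b')(0)=Z_N\psi(b)(0)$ form a manifold. Each map $b'\mapsto z_j'$ is a submersion on it, because the other nodes can compensate for any change of $z'_j$. Hence there is a solution near $b$ with $z_j'\ne z_j$ for all $j$. The $2m$ pairs $(c_j,z_j)$ and $(-c_j',z_j')$ form a regular null cell of density $2/(d+1)+O(1/M)$. Now apply Proposition 1. ∎

## VII. Proof of Theorem 4

The function
$$k_z(t)=\varphi(t)\,e^{2\pi t\cdot z-\pi z\cdot z/2}=e^{\pi|z|^2/2}\,(W(z)\varphi)(t)$$
is entire in $z\in\mathbb C^d$, with values in $\mathcal S$. Its Taylor coefficients $H_\alpha$, defined by $k_z=\sum_\alpha z^\alpha H_\alpha$, are nonzero multiples of the Hermite functions.

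### A. Sufficiency

For a finite set $\Omega\subset\mathbb N_0^d$, consider the moment map
$$\mathfrak m(c,w)=\Big(\sum_{j=1}^rc_jw_j^\alpha\Big)_{\alpha\in\Omega},\qquad c_j\in\mathbb C,\quad w_j\in(\mathbb C\setminus\{0\})^d.$$
A *null rule* for $\Omega$ is a point $(c,w)$, with distinct nodes $w_j$, at which $\mathfrak m$ vanishes and has surjective derivative. Let $\Omega_k=\{\alpha:|\alpha|\le k\}$. The following lemma is proved in the appendix.

**Lemma 3.** *As $k\to\infty$, the set $\Omega_k$ has a null rule with $c\neq0$ and $r_k\le(\gamma_d+o(1))\,\#\Omega_k$ nodes.*

Fix a large $k$. Let $\sigma$ be a smooth local right inverse of $\mathfrak m$ that takes $0$ to this rule. For $a$ in the unit ball of $\mathbb C^{\Omega_k}$ and small $\eta>0$, put
$$(c,w)=\sigma\big((\eta^{k+1/2-|\alpha|}a_\alpha)_\alpha\big),\qquad \Psi_\eta(a)=\eta^{-k-1/2}\sum_jc_j\,k_{\eta w_j}.$$
Taylor's formula gives
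$$\Psi_\eta(a)=\sum_{|\alpha|\le k}a_\alpha H_\alpha+O(\eta^{1/2}) \tag{11}$$
in every Schwartz seminorm, together with first derivatives in $a$.

Apply Lemma 2 to the $2\,\#\Omega_k$ signals $H_\alpha$ and $iH_\alpha$. For large $N$ it gives $m=M/\#\Omega_k+O_k(1)$ pairs $(z_i,c'_i)$, with the $z_i$ distinct modulo $L$. Consider
$$F_\eta(a^1,\dots,a^m)=\sum_{i=1}^mc'_i\,W(z_i)\Psi_\eta(a^i).$$
By (11), $F_\eta$ converges in $C^1$ to a linear map whose real partial derivatives span at every $\zeta$. By (P), for small $\eta$ there is a point near $0$ at which $Z_NF_\eta$ vanishes at $\zeta=0$, and at which the derivatives of $F_\eta$ still span at every $\zeta$.

Now $F_\eta=\psi(b)$, where $b$ has $mr_k$ nodes, distinct modulo $L$, and depends smoothly on $(a^1,\dots,a^m)$. By the chain rule, we have found a regular null cell. Its density is $r_k/\#\Omega_k+O_k(1/M)$. Proposition 1 and Lemma 3 give $D_p(\varphi)\le\gamma_d$.

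This also completes the proof of Corollary 1, since Sections V and VI provide the regular null cells in the other two cases.

### B. Necessity

For $d\ge3$, Theorem 1 applies. We treat $d=2$, with coordinates $(z,w)\in\mathbb C^2$, and indicate the changes for $d=1$ at the end.

For a translate $\Gamma\subset\mathbb C$ of a square lattice of density $a$, there is an entire function $\sigma_\Gamma$ with
$$|\sigma_\Gamma(z)|\asymp\operatorname{dist}(z,\Gamma)\,e^{\pi a|z|^2/2}. \tag{12}$$
For a lattice this is the Weierstrass function $\sigma$ [22, Cor. 1.21]. For its translate by $z_0$, take $\sigma(z-z_0)e^{\pi a\bar z_0z}$.

Suppose that $\mathscr H$ is stably complete and $\mathcal D^+(\mathscr H)<\theta<1/2$. Choose $t_1\in(0,1/2)$, $t_2>0$, and $a>0$ with $\theta<t_1t_2$ and $t_2+2a<1$. Let $\Gamma$ and $\Delta$ be square lattices of densities $1/2$ and $a$, and let $Q_R=[0,R]^n$. The signal
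$$y_R=\sum_{v\in(\Gamma\times\Delta)\cap Q_R}W(v)H_{(0,1)}$$
equals $\mathcal H_{\mu_R}\varphi$ for some $\mu_R\in\mathscr H$ with $\|\mu_R\|_p\le CR^{n/p}$.

*Step 1: an entire function vanishing at the nodes.* Let $\mathcal F$ be the Hilbert space of entire functions that are square integrable against $e^{-\pi(t_1|z|^2+t_2|w|^2)}$. Its normalized reproducing kernels $\kappa_u$ satisfy $\int|\langle f,\kappa_u\rangle|^2du=\|f\|^2/(t_1t_2)$. Let $P$ be the projection onto the span of the $\kappa_\lambda$ with $\lambda\in\operatorname{supp}\mu_R\cap Q_R$. For large $R$,
$$\int\|P\kappa_u\|^2\,du\le qR^n,\qquad q=\frac{\theta}{t_1t_2}<1.$$
Hence $\|P\kappa_u\|^2\le\sqrt q$ on a subset of $Q_R$ of measure at least $(1-\sqrt q)R^n$.

In this subset we can choose a point $u_R$, at distance at least $\sqrt R$ from $\partial Q_R$, such that the weights of $\mu_R$ satisfy
$$|\alpha_\lambda|\le C(1+|\lambda-u_R|)^{n+1},$$
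with $C$ independent of $R$. This is clear for $p=\infty$. For $p<\infty$, apply Markov's inequality to $u\mapsto\sum_\lambda|\alpha_\lambda|^p(1+|\lambda-u|)^{-n-1}$, whose integral is $O(R^n)$.

The function $f_R=(I-P)\kappa_{u_R}$ has norm at most $1$, vanishes on $\operatorname{supp}\mu_R\cap Q_R$, and satisfies $\langle f_R,\kappa_{u_R}\rangle\ge1-\sqrt q$.

*Step 2: passage to the limit.* Move $u_R$ to the origin, using $W(-u_R)$ on signals and the unitary weighted translations on $\mathcal F$. Along a subsequence, the lattices converge to translates, again denoted by $\Gamma$ and $\Delta$. The measures converge to a measure with separated support $\Lambda$ and polynomially bounded weights $\alpha_\lambda$. The functions converge locally uniformly to an entire function $f$ that vanishes on $\Lambda$, has $f(0)\ne0$, and satisfies
$$|f(z,w)|\le Ce^{\pi(t_1|z|^2+t_2|w|^2)/2}. \tag{13}$$

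Every entire $F$ with $|F(\lambda)|\le Ce^{\pi t|\lambda|^2/2}$ for some $t<1$ is the Bargmann transform $F(\lambda)=\int g\,k_\lambda$ of a Schwartz function $g$ [21, §3.4 and Thm. 11.2.5]. Pair the translated identities $y_R=\mathcal H_{\mu_R}\varphi$ with $g$, and use $W(v)k_u=e^{-\pi|v|^2/2-\pi\bar v\cdot u}k_{u+v}$. Dominated convergence gives
$$\sum_{\lambda\in\Lambda}\alpha_\lambda e^{-\pi|\lambda|^2/2}F(\lambda)=\sum_{v\in\Gamma\times\Delta}\epsilon_v\,e^{-\pi|v|^2/2}\big(\partial_wF(v)-\pi\bar v_2F(v)\big), \tag{14}$$
with unimodular $\epsilon_v$ that do not depend on $F$.

*Step 3: division.* Let $\Lambda'$ consist of the points of $\Lambda$ with $w\notin\Delta$. We claim that every entire $f$ that satisfies (13) and vanishes on $\Lambda'$ is divisible by $\sigma_\Delta(w)$, and that the quotient has the same two properties.

For $v\in\Gamma\times\Delta$, apply (14) to
$$F(z,w)=f(z,w)\,\frac{\sigma_\Gamma(z)}{z-v_1}\,\frac{\sigma_\Delta(w)^2}{w-v_2}.$$
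This is allowed because $t_1+1/2<1$ and $t_2+2a<1$. The function $F$ vanishes on all of $\Lambda$, and the right side of (14) reduces to a nonzero multiple of $f(v)$. Thus $f$ vanishes on $\Gamma\times\Delta$.

For $w\in\Delta$, the entire function $f(\cdot,w)/\sigma_\Gamma$ tends to zero at infinity, by (12), the maximum principle, and $t_1<1/2$. So it vanishes identically, and $f/\sigma_\Delta$ is entire. By (12) and the maximum principle, this quotient satisfies (13) with a new constant. It also vanishes on $\Lambda'$, which proves the claim.

Iterating the claim shows that $f$ vanishes to infinite order along $\mathbb C\times\Delta$. This contradicts $f(0)\ne0$, so $D_p(\varphi)\ge1/2$.

For $d=1$, suppose that $\mathcal D^+(\mathscr H)<\theta<1$. Omit the variable $z$, the lattice $\Gamma$, and the parameter $t_1$. Choose $\theta<t_2<1-2a$, and use $H_1$ in place of $H_{(0,1)}$. The same three steps give a contradiction, so $D_p(\varphi)\ge1$. ∎

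## Appendix: Proofs of Auxiliary Results

*Proof of Lemma 1.* Regard $L^2$ as a real Hilbert space, and put
$$Sf=\sum_{l,k}\operatorname{Re}\langle f,W(l)f_k\rangle\,W(l)f_k.$$
This operator is bounded and self-adjoint, and it commutes with $W(l)$ for $l\in L$. By (4), $\iota(Sf)=G\,\iota f$, where
$$G(\zeta)=\frac1{2M}\sum_k\iota f_k(\zeta)\,\iota f_k(\zeta)^*.$$
The matrix $G$ is smooth and positive definite, with periodic eigenvalues. Hence $S$ is invertible.

Put $\tilde f_k=S^{-1}f_k$. Then $\iota\tilde f_k=G^{-1}\iota f_k$ is smooth, so $\tilde f_k\in\mathcal S$. For $f\in\mathcal S$, the expansion $f=S^{-1}Sf=\sum_{l,k}\operatorname{Re}\langle f,W(l)f_k\rangle W(l)\tilde f_k$ converges in $\mathcal S$. Pairing it with $y$ and taking real parts proves the lemma. ∎

*Proof of Lemma 3.* Let $r(\Omega)$ be the least number of nodes in a null rule for $\Omega$. It is monotone in $\Omega$. It is also invariant under translation of $\Omega$, since a monomial factor can be absorbed into the weights. A singleton has a null rule with one node of weight zero.

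*Step 1: cutting.* Suppose that $\Omega=\Omega^+\cup\Omega^-$, where $\ell(\alpha)=\alpha_i-q$ is positive on $\Omega^+$ and negative on $\Omega^-$. We claim that
$$r(\Omega)\le r(\Omega^+)+r(\Omega^-). \tag{15}$$

Take variables near null rules for the two parts, with moments $\mathfrak m^\pm_\alpha$. In the first group, multiply the $i$-th coordinates of the nodes by $t^{-1}$ and the weights by $t^q$. In the second group, use the factors $t$ and $t^{-q}$. The moment of index $\alpha$ of the union is
$$t^{-\ell(\alpha)}\mathfrak m^+_\alpha+t^{\ell(\alpha)}\mathfrak m^-_\alpha.$$
After multiplication by $t^{|\ell(\alpha)|}$, it converges in $C^1$, as $t\downarrow0$, to $\mathfrak m_\alpha^\pm$ for $\alpha\in\Omega^\pm$. By (P), the union can be adjusted to a null rule for $\Omega$. For small $t$ its nodes are distinct, and nonzero weights remain nonzero.

*Step 2: a basic box.* Let $b_i=2$ for $i\le3$ and $b_i=i+1$ for $i\ge4$. Put
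$$B_d=\prod_{i\le d}\{0,\dots,b_i-1\},\qquad B_d^\circ=\prod_{i\le d}\{1,\dots,b_i-1\},\qquad \rho_d=\gamma_d\,\#B_d.$$
Then $\rho_d=2$ for $d\le3$, and $\rho_d=d\rho_{d-1}=\#B_{d-1}$ for $d\ge4$. In all cases $\rho_d=2\,\#B_d^\circ$.

We claim that no nonzero polynomial $P$ with exponents in $B_d$ vanishes, together with its gradient, at $\rho_d$ generic points. It suffices to exhibit one such set in $\mathbb C^d$.

For $d\le3$, take two opposite vertices of $\{0,1\}^d$. Since $P$ is affine in each variable, a double zero at a vertex forces zeros at its neighbors. All vertices are covered in this way, so $P=0$.

For $d\ge4$, take generic sets $X_1,\dots,X_d\subset\mathbb C^{d-1}$ of size $\rho_{d-1}$, and place $X_j$ in the hyperplane $w_d=j$. By induction $P$ vanishes on each hyperplane. Thus $P=P_1(w_1,\dots,w_{d-1})\prod_{j=1}^d(w_d-j)$, where $P_1$ has exponents in $B_{d-1}$. The derivative in $w_d$ shows that $P_1$ vanishes at the $\#B_{d-1}$ generic points of $\bigcup_jX_j$. Hence $P_1=0$.

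Fix a generic set $X_0\subset(\mathbb C\setminus\{0\})^d$ of $\rho_d$ points. Any $\#B_d^\circ$ of its points are unisolvent for the monomials with exponents in $B_d^\circ$, and $\rho_d>\#B_d^\circ$. So there are weights $c(\xi)$, all nonzero, with
$$\sum_{\xi\in X_0}c(\xi)\,\xi^\beta=0\qquad\text{for }\beta\in B_d^\circ. \tag{16}$$

*Step 3: roots of unity.* Write $w^m$ for the coordinatewise power. Take as nodes all $w$ with $w^m\in X_0$, with weights $c(w^m)$. We claim that these $m^d\rho_d$ nodes form a null rule for $\prod_i\{1,\dots,mb_i-1\}$.

Summing over roots of unity shows that the moment of index $\alpha$ vanishes unless $\alpha=m\beta$ with $\beta$ integral. In that case $\beta\in B_d^\circ$, and the moment vanishes by (16).

Suppose that the derivative is not surjective. Since all weights are nonzero, some nonzero polynomial $P$ with these exponents then has a double zero at every node. Write
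$$P(w)=\sum_{a\in\{0,\dots,m-1\}^d}w^aP_a(w^m),$$
where each $P_a$ has exponents in $B_d$. Each summand is a linear combination of rotations of $P$ by roots of unity, so it has double zeros at all nodes. The map $w\mapsto w^m$ is locally biholomorphic there. Hence $P_a$ has double zeros on $X_0$, and Step 2 gives $P=0$, a contradiction.

*Step 4: tiling.* Let $B=\prod_i\{0,\dots,mb_i-1\}$. Cut off the faces $\alpha_i=0$, and cut them further into singletons. By (15) and Step 3,
$$r(B)\le(\gamma_d+d/m)\,\#B.$$
Tile $\mathbb N_0^d$ by a grid of translates of $B$. The tiles that meet $\Omega_k$ lie in $\Omega_{k+Cm}$, where $C$ depends only on $d$, and they can be separated by successive coordinate cuts. Therefore
$$r(\Omega_k)\le(\gamma_d+d/m)\,\#\Omega_{k+Cm},$$
and the rule constructed in this way has some nonzero weights. Taking $m=\lfloor\sqrt k\rfloor$ proves the lemma. ∎
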